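\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,fullpage,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ngd}{\texttt{NGD}\xspace}
\newcommand{\gd}{\texttt{GD}\xspace}
\newcommand{\signgd}{\texttt{SignGD}\xspace}
\newcommand{\muon}{\texttt{Muon}\xspace}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vb}{\bm{b}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{\mathsf{dist}}

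\title{Learning Rates Alone Can Precondition Normalized Gradient Descent,\\ but Not SignGD or Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized optimizers discard the magnitude of the gradient and leave the length of every step to a learning rate schedule. We ask whether a schedule fixed before training can remove their polynomial dependence on the condition number $\kappa$. For normalized gradient descent it can. We construct a random schedule of nested restarts under which $k$ unknown directions of large curvature cost only a factor polylogarithmic in $\kappa$, for every fixed $k$ and in any ambient dimension. The objective need not be quadratic or decomposable, and the method uses no momentum, function values or gradient norms. The construction also yields a single parameter-free schedule whose best iterate converges faster than every polynomial, on every smooth convex function with a minimizer and in every dimension. For sign descent and \muon the answer is negative. On one function of two variables they need $\Omega(\sqrt{\kappa}\log(1/\varepsilon))$ iterations under every schedule, monotone or not, and with any fixed momentum.
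\end{abstract}

\section{Introduction}

Many optimizers in deep learning rescale the gradient before using it. Normalized gradient descent (\ngd) divides it by its norm, sign descent (\signgd) keeps the sign of each entry \citep{bernstein2018}, and \muon sets each nonzero singular value to one \citep{jordan2024}. The distance traveled in an iteration is then dictated by the learning rate, which typically follows a schedule chosen in advance, sometimes with restarts \citep{loshchilov2017}. This paper studies how much of the cost of ill-conditioning such a schedule can remove.

\subsection{Normalized optimizers and prior theory}

Consider the problem
\begin{equation}
\text{minimize}_{\vx\in\bR^d}\quad f(\vx),
\end{equation}
where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^\star$ at a point $\vx^\star$. If $f$ is also $\mu$-strongly convex, its condition number is $\kappa\coloneqq L/\mu$. The \ngd iteration is
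\begin{equation}\label{eq:ngd}
\vx_{t+1}=\vx_t-\eta_t\vn_t,\qquad \vn_t\coloneqq\frac{\nabla f(\vx_t)}{\|\nabla f(\vx_t)\|},\qquad t=0,1,\cdots
\end{equation}
with $\vn_t=\bm 0$ at a minimizer. We call the learning rates $\eta_t\ge0$ \emph{predetermined} if the whole sequence is chosen, possibly at random, before the first gradient is evaluated.

The classical analysis of \ngd with predetermined learning rates gives $O(1/\varepsilon)$ iterations on smooth convex functions \citep{nesterov2018,grimmer2019}, and hence $O(\kappa\log(1/\varepsilon))$ under strong convexity. See \citet{takezawa2026} for recent last-iterate bounds. For unnormalized gradient descent (\gd), non-monotone schedules are known to help \citep{grimmer2024}. The silver schedule needs about $\kappa^{0.79}\log(1/\varepsilon)$ iterations \citep{altschuler2025}, and recent lower bounds show that the silver exponents are optimal in unrestricted dimension \citep{liu2026,jeong2026}. Low dimension does not make this dependence subpolynomial. By the extremal property of Chebyshev polynomials, a deterministic schedule for \gd needs $\Omega(\sqrt\kappa)$ iterations already on one-dimensional quadratics.

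Much larger gains are known when the objective has special structure.
\begin{itemize}
\item \citet{kelner2022} interleave long and short steps recursively and obtain a polylogarithmic dependence on $\kappa$. They require $f$ to be a sum of well-conditioned functions acting on mutually orthogonal subspaces, and they raise the extension to more general classes as a direction for future work.
\item \citet{ma2026} show that momentum-free \muon with geometrically decaying learning rates converges at a rate independent of $\kappa$ on two matrix problems whose dynamics split into scalar recursions. They also prove an $\Omega(\kappa)$ lower bound for momentum-free \signgd, which covers non-increasing schedules.
\item \citet{davis2024} obtain local, nearly linear convergence under fourth-order growth; see also \citet{davis2026}. Their long steps are adaptive and are computed from $f(\vx_t)-f^\star$.
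\end{itemize}
These results leave the following question open.
\begin{quote}
\emph{When the problem does not split into independent pieces, can a predetermined schedule remove the polynomial dependence of a normalized optimizer on the condition number?}
\end{quote}

\subsection{This paper: preconditioning with learning rates}

We answer this question for all three optimizers. The answer depends on whether the gradient is normalized as a whole or in parts.
\begin{itemize}
\item \emph{Strongly convex objectives.} Suppose that the condition number drops to $\kappa_0$ along some unknown subspace of codimension $k$. Theorem~\ref{thm:strong} gives a predetermined random schedule with which \ngd halves its distance bound every $\kappa_0\cdot\mathsf{polylog}(\kappa)$ iterations, for fixed $k$. The ambient dimension does not enter. The choice $k=d$ covers all smooth strongly convex functions, with $\kappa_0=1$.
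\item \emph{Convex objectives.} In every fixed dimension, \ngd reaches accuracy $\varepsilon$ in $\mathsf{polylog}(1/\varepsilon)$ iterations, with no growth condition (Theorem~\ref{thm:convex}). One square-summable random schedule gives superpolynomial convergence of the best iterate without knowledge of any problem parameter, including the dimension (Theorem~\ref{thm:universal}).
\item \emph{Lower bounds.} No schedule does the same for \signgd or \muon. On a two-dimensional example they need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations, with or without momentum (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab:summary} places these bounds next to earlier ones. To our knowledge, all previous guarantees for \gd or \ngd with predetermined learning rates on the full smooth convex or strongly convex class are polynomial in $1/\varepsilon$ or $\kappa$, even for $d=2$.

\begin{table}[t]
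\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
algorithm & setting & iterations & paper\\
\midrule
\gd & general & $\kappa^{0.79}\log\frac1\varepsilon$ & \citet{altschuler2025}\\
\gd & two orthogonal components & $\kappa_1\kappa_2\log\kappa\log\frac1\varepsilon$ & \citet{kelner2022}\\
\midrule
\ngd & general & $\kappa\log\frac1\varepsilon$ & classical\\
\ngd & fixed number of stiff directions & $\kappa_0\,\mathsf{polylog}(\kappa)\log\frac1\varepsilon$ & Theorem~\ref{thm:strong}\\
\ngd & fixed dimension & $\mathsf{polylog}(\kappa)\log\frac1\varepsilon$ & Theorem~\ref{thm:strong}\\
\midrule
\signgd & non-increasing schedules & $\Omega(\kappa)$ & \citet{ma2026}\\
\signgd, \muon & all schedules, fixed momentum & $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Dependence on the condition number under predetermined learning rates. Here $\kappa_1,\kappa_2$ are the condition numbers of the two components. The rows for Theorem~\ref{thm:strong} assume a constant failure probability and hide powers of $\log\log(1/\varepsilon)$.}
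\label{tab:summary}
\end{table}

\subsection{Additional related work}

Taking short steps to reach the floor of a valley, followed by a long step along it, goes back to \citet{gelfand1961}. The recursive use of this pattern for objectives with several scales is due to \citet{kelner2022}, and \citet{oymak2021} analyzed a two-scale version. Geometric decay of normalized steps is classical \citep{goffin1977,shor1985}. Random stepsizes were used by \citet{altschuler2024} to accelerate \gd on separable functions. Our Lemma~\ref{lem:circling} is related to length bounds for descent curves \citep{daniilidis2015,gupta2021}, and its proof compares the trajectory with its own earlier iterates, as in \citet{shamir2013}.

In low dimension, cutting-plane methods need only $O(d\log(1/\varepsilon))$ oracle calls \citep{nemirovski1983}. Recursion over the dimension gives a polylogarithmic bound with less memory \citep{blanchard2023}. We do not improve on these oracle complexities. Those methods choose queries from stored past answers, whereas the only state of (\ref{eq:ngd}) that depends on $f$ is the current iterate.

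\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrices), $\mathbb B(\vx,r)$ for the closed ball, and $\dist(\vx,\cS)$ for the distance from a point to a set. A function is $L$-smooth if its gradient is $L$-Lipschitz. We let $(a)_+=\max\{a,0\}$ and $\mathsf{sign}(0)=0$. The \emph{length} of a finite sequence of learning rates is $\sum_t\eta_t$, and its \emph{energy} is $\sum_t\eta_t^2$. Throughout,
\[
p(k)\coloneqq(16k+28)\,2^k .
\]

\section{Main results}

We first describe the schedule, then state its guarantees, and finally turn to \signgd and \muon.

\subsection{A schedule of nested restarts}\label{sec:blocks}

Fix integers $k\ge1$ and $H\ge2^{11}$. Define $\sigma_i\coloneqq H^{-2(k-i+1)}$ for $0\le i\le k$, and
\begin{equation}\label{eq:parameters}
a_0\coloneqq\sigma_0,\qquad N_i\coloneqq\frac{H^3}{a_{i-1}^2},\qquad a_i\coloneqq\frac{\sigma_i}{H^2N_i},\qquad 1\le i\le k.
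\end{equation}
All of these numbers are integer powers of $H$, and $a_i\le\sigma_i\le H^{-2}$.

A \emph{block of order $0$} is the sequence with the single entry $\sigma_0$. For $1\le i\le k$, a \emph{block of order $i$} is a random finite sequence generated as follows.
\begin{enumerate}
\item \emph{Sweep.} Concatenate $2H$ \emph{stages}, indexed by $j=0,\dots,2H-1$. Stage $j$ consists of $N_i$ \emph{rounds}. Each round is an independent block of order $i-1$, multiplied by $2^{-j}a_{i-1}$.
\item \emph{Cut.} With probability $1/2$, keep the whole sweep. Otherwise pick a stage uniformly at random, and pick one of its entries with probability proportional to its value. Delete that entry and all later entries of the sweep.
\item \emph{Long step.} Append the entry $\sigma_i/2$.
\end{enumerate}
We call a block of the top order $k$ a \emph{$(k,H)$-block}. Every schedule below is a concatenation of independent, rescaled blocks. A finite schedule is padded with zeros up to the stated horizon $T$.

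\subsection{Convergence guarantees for \ngd}

Our first result allows $k$ directions of large curvature. Suppose that, for some $k$-dimensional subspace $\cV$ and some $L_0\ge\mu$,
\begin{equation}\label{eq:stiff}
f(\vx+\vv)\le f(\vx)+\langle\nabla f(\vx),\vv\rangle+\frac{L_0}{2}\|\vv\|^2\qquad\text{for all }\vx\in\bR^d,\ \vv\in\cV^\perp,
\end{equation}
and set $\kappa_0\coloneqq L_0/\mu$. For a quadratic, $L_0$ can be taken to be the $(k+1)$-th largest eigenvalue of the Hessian. The condition also holds for $f(\vx)=\varphi(\bm A\vx)+\psi(\vx)$ when $\bm A$ has rank $k$ and $\psi$ is $L_0$-smooth, even if $\psi$ couples all coordinates. If $k=d$, it holds for every $f$ with $L_0=\mu$.

\begin{theorem}\label{thm:strong}
Let $k\ge1$, $\kappa,\kappa_0\ge1$, $R>0$ and $\varepsilon,\delta\in(0,1)$. Set
\[
I=\lceil\log_2(1/\varepsilon)\rceil,\qquad H=\max\big\{2^{11},\lceil\log_2(4\kappa I/\delta)\rceil\big\},\qquad T=\lceil\kappa_0\rceil\,H^{p(k)}\,I .
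\]
There is a predetermined random schedule, depending only on these parameters, with the following property. Let $d\ge k$, and let $f:\bR^d\to\bR$ be $\mu$-strongly convex and $\kappa\mu$-smooth. Suppose that (\ref{eq:stiff}) holds with $L_0=\kappa_0\mu$, and that $\|\vx_0-\vx^\star\|\le R$. Then \ngd satisfies $\|\vx_T-\vx^\star\|\le\varepsilon R$ with probability at least $1-\delta$.
\end{theorem}

Up to logarithmic factors, \ngd thus performs as \gd would if the $k$ stiff directions had been preconditioned away. The schedule does not depend on $\cV$.

In fixed dimension, strong convexity can be dropped.

\begin{theorem}\label{thm:convex}
Let $d\ge1$, $L,R,\varepsilon>0$ and $\delta\in(0,1)$. Set
\[
H=\max\big\{2^{11},\lceil\log_2(32LR^2/\varepsilon)\rceil,\lceil4\log_2(1/\delta)\rceil\big\},\qquad T=H^{p(d)}.
\]
There is a predetermined random schedule, depending only on these parameters, with the following property. For every convex $L$-smooth $f:\bR^d\to\bR$ with $\|\vx_0-\vx^\star\|\le R$, \ngd satisfies $f(\vx_T)-f^\star\le\varepsilon$ with probability at least $1-\delta$.
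\end{theorem}

If we measure the best iterate, then no parameter needs to be known.

\begin{theorem}\label{thm:universal}
There is a random sequence $\{\eta_t\}_{t\ge0}$ of positive numbers, with $\sum_t\eta_t^2\le1$, that has the following property. For every dimension $d$, every smooth convex $f:\bR^d\to\bR$ with a minimizer, and every $\vx_0$, the \ngd iterates almost surely satisfy
\[
\min_{0\le t\le T}\|\nabla f(\vx_t)\|\le\exp\big(-T^{1/(3p(d))}\big)\qquad\text{for all sufficiently large }T.
\]
\end{theorem}

\begin{remark}
Some dependence on $k$ or $d$ is unavoidable. In high dimension, methods that stay in the span of past gradients need $\Omega(\sqrt\kappa)$ iterations \citep{nesterov2018}. Our exponent $p(k)$ is nevertheless very large, and we do not claim that it is optimal. The theorems concern asymptotic rates, and their constants are far from practical.
\end{remark}

\subsection{Comparisons with other optimizers}

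For a momentum parameter $\beta\in[0,1)$, consider the iteration
\begin{equation}\label{eq:sign}
\vb_t=\nabla f(\vx_t)+\beta\vb_{t-1},\qquad \vx_{t+1}=\vx_t-\eta_t\Phi(\vb_t),\qquad \vb_{-1}=\bm0 .
\end{equation}
For \signgd, $\Phi$ is the entrywise sign. For \muon, the variable is a matrix, and $\Phi$ maps a matrix with compact singular value decomposition $\bm U\bm\Sigma\bm V^\top$ to $\bm U\bm V^\top$.

\begin{theorem}\label{thm:lower}
Let $\beta\in[0,1)$ and $\sqrt\kappa\ge32/(1-\beta)^2$. There is a $1$-strongly convex, $\kappa$-smooth function $f(w,u)$ on $\bR^2$, minimized at the origin, with the following property. For every sequence $\eta_t\ge0$, every $u_0>0$, and all but countably many $w_0$, \signgd started from $\vx_0=(w_0,u_0)$ satisfies
\[
\|\vx_T\|\ge\frac1{\sqrt2}\left(1-\frac{16}{(1-\beta)\sqrt\kappa}\right)^T\|\vx_0\|\qquad\text{for all }T\ge0 .
\]
The same holds for \muon on $m\times n$ matrices with $m,n\ge2$, where the initial matrix has $w_0,u_0$ as its first two diagonal entries and zeros elsewhere.
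\end{theorem}

By Fubini's theorem, the bound also holds almost surely for any predetermined random schedule, for almost every $w_0$. On this same function, \ngd needs only polylogarithmically many iterations by Theorem~\ref{thm:strong}. Momentum-free \muon on a single row or column coincides with \ngd. Hence, for matrices of a fixed shape, a schedule can make momentum-free \muon polylogarithmic in $\kappa$ on all smooth strongly convex functions if and only if $\min\{m,n\}=1$. Appendix~\ref{app:lower} contains the proof of Theorem~\ref{thm:lower}.

\subsection{Intuition}

The discussion in this subsection is informal and is not used in the proofs.

\paragraph{Each level of restarts handles one stiff direction.}
In a narrow planar valley, the normalized gradient points almost straight across the valley. Slowly shrinking steps act as a bisection across it, however steep the walls are. Near the floor the gradient turns along the valley, and a long step taken at that moment makes progress. The schedule cannot observe this moment. However, a sweep has only polylogarithmically many steps, so a random cut finds it often enough. With two stiff directions, these successful long steps play the role of the bisection steps for the second direction. This is why the blocks are nested.

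\paragraph{Why do mistimed steps not undo the progress?}
A well-timed step of size $\eta$ lowers $\|\vx_t-\vx^\star\|^2$ by an amount linear in $\eta$. A mistimed step raises it by at most $\eta^2$. For small enough $\eta$, rare successes therefore outweigh frequent failures.

\paragraph{What goes wrong for \signgd and \muon?}
These methods move along the valley and across it at the same speed. If the valley widens uphill, the partial derivative along it can have the wrong sign on both walls. A long step downhill then also moves the iterate off the floor, and the return to the floor moves it back uphill by almost the same distance.

\section{Analysis for strongly convex objectives (proof of Theorem~\ref{thm:strong})}

Step 1 collects deterministic facts about blocks and trajectories. Step 2 proves the main property of a block by induction on its order. These two steps assume only that $f$ is convex and $L$-smooth, and they are reused in Section~\ref{sec:convex}. Step 3 deduces Theorem~\ref{thm:strong}. Each block has finitely many realizations, so no measurability issues arise.

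\subsection{Step 1: deterministic properties}

We begin with the size of a block.

\begin{lemma}\label{lem:size}
Every realization of a block of order $i$ has energy at most $\sigma_i^2$ and length in $[\sigma_i/2,\,1/a_i]$. If $i\ge1$, stage $j$ of its uncut sweep has energy at most $4^{-j}\sigma_i^2/H$ and length in $[2^{-j}H^3/2,\,2^{-j}N_i]$. A $(k,H)$-block has at most $a_k^2H^{p(k)-5}$ entries.
\end{lemma}

Next, for any point $\vz$, the iteration (\ref{eq:ngd}) satisfies
\begin{equation}\label{eq:expand}
\|\vx_{t+1}-\vz\|^2=\|\vx_t-\vz\|^2-2\eta_t\langle\vn_t,\vx_t-\vz\rangle+\eta_t^2\|\vn_t\|^2 .
\end{equation}
By convexity, the inner product is nonnegative if $f(\vx_t)\ge f(\vz)$. Hence
\begin{equation}\label{eq:fejer}
f(\vx_t)\ge f(\vz)\quad\Longrightarrow\quad\|\vx_{t+1}-\vz\|^2\le\|\vx_t-\vz\|^2+\eta_t^2 .
\end{equation}

We will apply this with reference points adapted to the region being explored. For $D>0$, call a nonempty compact set $\cS$ \emph{$D$-regular} if its diameter is at most $D$ and $\|\nabla f\|\ge2^{-H}LD$ on $\cS$. The set need not be convex. Call $\vz$ an \emph{anchor} of a compact set $\cS$ if
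\[
0<\max_{\vy\in\cS}\big(f(\vy)-f(\vz)\big)<2^{3H}\min_{\vy\in\cS}\big(f(\vy)-f(\vz)\big).
\]
In particular, $f>f(\vz)$ on $\cS$, and the gradient does not vanish there.

\begin{lemma}\label{lem:anchor}
Every $D$-regular set $\cS$ has an anchor $\vz$ with $\dist(\vz,\cS)\le D/64$.
\end{lemma}

Lemmas~\ref{lem:size} and~\ref{lem:anchor} are proved in Appendix~\ref{app:aux}. Given an anchor $\vz$ and a subspace $\cV$, define the \emph{dissipation} and the \emph{drift} of the steps $t,\dots,t'-1$ by
\[
\Gamma(t,t')\coloneqq\sum_{l=t}^{t'-1}\big(2\eta_l\langle\vn_l,\vx_l-\vz\rangle+\eta_l^2\big),\qquad
\Lambda(t,t')\coloneqq\sum_{l=t}^{t'-1}\eta_l\dist(\vn_l,\cV).
\]
The triangle inequality gives $\dist(\vx_{t'}-\vx_t,\cV)\le\Lambda(t,t')$. The next lemma shows that any displacement requires dissipation. In particular, the trajectory cannot circle its anchor for free.

\begin{lemma}\label{lem:circling}
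Let $\vz$ be an anchor of $\cS$, and suppose that $\vx_t,\dots,\vx_{t'-1}\in\cS$. Then every summand of $\Gamma(t,t')$ is nonnegative, and
\begin{subequations}
\begin{align}
\Gamma(t,t')&\le\|\vx_t-\vz\|^2+2\textstyle\sum_{l=t}^{t'-1}\eta_l^2,\label{eq:budget}\\
\|\vx_{t'}-\vx_t\|^2&\le3H\,\Gamma(t,t'),\label{eq:displacement}\\
|\langle\vx_{t'}-\vx_t,\vx_t-\vz\rangle|&\le2H\,\Gamma(t,t').\label{eq:radial}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $\Delta_l=f(\vx_l)-f(\vz)>0$. Convexity gives $\langle\nabla f(\vx_l),\vx_l-\vz\rangle\ge\Delta_l$, so the summands are nonnegative. Summing (\ref{eq:expand}) proves (\ref{eq:budget}). It also shows that
\begin{equation}\label{eq:radius-change}
\big|\|\vx_{t'}-\vz\|^2-\|\vx_t-\vz\|^2\big|\le\Gamma(t,t').
\end{equation}

To prove (\ref{eq:displacement}), split $\{t,\dots,t'-1\}$ into consecutive segments. A segment that begins at $b$ ends just before the first index $l$ with $\Delta_l<\Delta_b/2$, or at $t'-1$ if there is none. Since $\vz$ is an anchor, there are at most $3H$ segments. For $l$ in a segment $\{b,\dots,b'-1\}$, convexity yields
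\[
\langle\nabla f(\vx_l),\vx_b-\vx_l\rangle\le\Delta_b-\Delta_l\le\Delta_l\le\langle\nabla f(\vx_l),\vx_l-\vz\rangle .
\]
Divide by $\|\nabla f(\vx_l)\|$, insert the result into (\ref{eq:expand}) with $\vx_b$ as the reference point, and sum over the segment. This gives $\|\vx_{b'}-\vx_b\|^2\le\Gamma(b,b')$. The Cauchy--Schwarz inequality over the segments proves (\ref{eq:displacement}).

Finally,
\[
2\langle\vx_{t'}-\vx_t,\vx_t-\vz\rangle=\|\vx_{t'}-\vz\|^2-\|\vx_t-\vz\|^2-\|\vx_{t'}-\vx_t\|^2,
\]
so (\ref{eq:radial}) follows from (\ref{eq:radius-change}) and (\ref{eq:displacement}).
\end{proof}

\subsection{Step 2: the escape property of a block}

The central claim is that a block of order $i$ cannot be confined to a thin neighborhood of an $i$-dimensional affine subspace inside a regular set.

\begin{proposition}\label{prop:escape}
Let $0\le i\le k$, let $\cC$ be $D$-regular, and let $\cV$ be a subspace of dimension $i$. Run \ngd from $\vx_0\in\cC$ with a block of order $i$ multiplied by $D$. Let $\tau$ be the first time at which $\vx_\tau\notin\cC$, or the number of steps if there is no such time. Define the \emph{score}
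\begin{equation}\label{eq:score}
X\coloneqq\bm 1\{\vx_\tau\notin\cC\}+\frac1{a_iD}\max_{t\le\tau}\dist(\vx_t-\vx_0,\cV).
\end{equation}
Then $X\le3/a_i$ always holds, and $\bE[X]\ge1/4$.
\end{proposition}

We will use this through a counting argument. Consider $N$ consecutive rounds, each declared \emph{live} or not on the basis of the past. Suppose that the score of each live round has conditional expectation at least $1/4$, and that the scores of the live rounds always sum to at most $B$. Then the expected number of live rounds is at most $4B$, so
\begin{equation}\label{eq:counting}
\bP(\text{all $N$ rounds are live})\le4B/N .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
Every step has size at most $D$, so $\|\vx_t-\vx_0\|\le2D$ for $t\le\tau$. This gives $X\le3/a_i$.

We prove the lower bound by induction on $i$. If $i=0$, then $\cV=\{\bm0\}$ and the only step has size $a_0D$, so $X\ge1$. Now let $i\ge1$, and abbreviate $a=a_{i-1}$, $N=N_i$ and $D_j=2^{-j}D$. In Steps 2.1--2.3, $\{\vx_t\}$ denotes the trajectory of the \emph{uncut} sweep. Stage $j$ consists of the steps $t_j\le t<t_{j+1}$.

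\medskip\noindent\textbf{Step 2.1: a sequence of shrinking regions.}
We construct sets $\cS_j$, anchors $\vz_j$ and a stopping time $\theta$ along the trajectory. If $t_j<\theta$, set
\[
\cS_j\coloneqq\Big\{\vy\in\cC:\ \dist(\vy-\vx_{t_l},\cV)\le\tfrac{D_l}{32}\text{ for all }l\le j,\quad\|\vy-\vz_l\|\le\tfrac{D_l}4\text{ for all }l<j\Big\}.
\]
This set is compact and has diameter at most $D_j$. We show below that it contains $\vx_{t_j}$, so it is $D_j$-regular. Let $\vz_j$ be the anchor given by Lemma~\ref{lem:anchor}. The time $\theta$ is the first $t\le t_{2H}$ at which one of the following events occurs, and $\theta=\infty$ if none does.
\begin{itemize}
\item \emph{Exit:} $\vx_t\notin\cC$.
\item \emph{Large drift:} $t_j<t\le t_{j+1}$ and $\Lambda(t_j,t)>D_j/64$, for some $j$.
\item \emph{Stall:} $t=t_{j+1}$ for some $j$, and every round of stage $j$ began outside $\mathbb B(\vz_j,D_j/8)$.
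\end{itemize}
We claim that
\begin{equation}\label{eq:confined}
\vx_t\in\cS_j\qquad\text{whenever }t_j\le t<\theta .
\end{equation}
The proof is by induction on $t$. Since there has been no exit, $\vx_t\in\cC$. Since there has been no large drift, for every $l\le j$ we have
\[
\dist(\vx_t-\vx_{t_l},\cV)\le\sum_{l'\ge l}\frac{D_{l'}}{64}\le\frac{D_l}{32}.
\]
Now let $l<j$. Stage $l$ did not stall, so $\|\vx_{t'}-\vz_l\|\le D_l/8$ for some $t'\in[t_l,t_{l+1})$. By the induction hypothesis, $\vx_{t'},\dots,\vx_{t-1}\in\cS_l$. By Lemma~\ref{lem:size}, the stages from $l$ onward have total energy at most $D_l^2/64$. Thus (\ref{eq:fejer}) gives $\|\vx_t-\vz_l\|^2\le D_l^2/32$, which proves (\ref{eq:confined}). The argument uses only the anchors $\vz_l$ with $l<j$, so the construction is well defined.

\medskip\noindent\textbf{Step 2.2: one of the three events occurs.}
Suppose that $\theta=\infty$, and let $j=2H-1$. By (\ref{eq:confined}), the iterates $\vx_{t_j},\dots,\vx_{t_{j+1}}$ all lie in $\cS_j$. Their gradients differ by at most
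\[
LD_j=2^{1-2H}LD\le2^{1-H}\|\nabla f(\vx_{t_j})\|.
\]
Hence $\langle\vn_t,\vn_{t_j}\rangle\ge1/2$ throughout this stage. The stage has length at least $H^3D_j/2$, so $\|\vx_{t_{j+1}}-\vx_{t_j}\|\ge H^3D_j/4$. This exceeds the diameter of $\cS_j$, a contradiction.

\medskip\noindent\textbf{Step 2.3: a stall is unlikely.}
Fix $j$, and condition on a past in which $t_j<\theta$. Write $\vz=\vz_j$ and $s=aD_j$, so that each round of stage $j$ is a block of order $i-1$ multiplied by $s$. Declare a round live if it begins before time $\theta$ at a point $\vx$ with $\|\vx-\vz\|>D_j/8$. A stall in stage $j$ requires all $N$ rounds to be live.

For a live round, write $\vx-\vz=\vp+\vq$ with $\vp\in\cV$ and $\vq\in\cV^\perp$. Then
\[
\|\vq\|\le\dist(\vx-\vx_{t_j},\cV)+\dist(\vz-\vx_{t_j},\cV)\le\frac{D_j}{64}+\Big(\frac{D_j}{32}+\frac{D_j}{64}\Big)=\frac{D_j}{16},
\]
and therefore $\|\vp\|\ge D_j/16\ge\|\vq\|$. Define
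\[
\cV'\coloneqq\cV\cap\vp^\perp,\qquad\cC'\coloneqq\cS_j\cap\mathbb B(\vx,s/2).
\]
The subspace $\cV'$ has dimension $i-1$, and the set $\cC'$ is $s$-regular and contains $\vx$. Both are determined by the past. By the induction hypothesis, the score $X'$ of the round with respect to $(\cC',s,\cV')$ has conditional expectation at least $1/4$.

We now bound the sum of these scores. The last live round contributes at most $3/a$. Any other live round ends before time $\theta$, so all of its iterates lie in $\cS_j$. Let $\Gamma$ be its dissipation relative to $\vz$, and let $\Lambda$ be its drift relative to $\cV$. If this round leaves $\cC'$, it must leave $\mathbb B(\vx,s/2)$. By (\ref{eq:displacement}), the indicator in $X'$ is therefore at most $12H\Gamma/s^2$. Moreover, for any iterate $\vy$ of the round, the vector $\vv=\vy-\vx$ satisfies
\begin{align*}
\dist(\vv,\cV')&\le\dist(\vv,\cV)+\frac{|\langle\vv,\vp\rangle|}{\|\vp\|}\\
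&\le\dist(\vv,\cV)+\frac{|\langle\vv,\vx-\vz\rangle|+\|\vq\|\dist(\vv,\cV)}{\|\vp\|}
\le2\Lambda+\frac{32H\Gamma}{D_j},
\end{align*}
where the last inequality uses (\ref{eq:radial}). Since $as=s^2/D_j$, we obtain
\[
X'\le\frac{44H\Gamma+2D_j\Lambda}{s^2}.
\]
All these rounds lie between time $t_j$ and the start of the last live round. On that interval the total drift is at most $D_j/64$. By (\ref{eq:budget}), the total dissipation is at most $(65D_j/64)^2+D_j^2/32\le2D_j^2$. The scores of all live rounds thus sum to at most
\[
\frac{88H+1}{a^2}+\frac3a\le\frac{90H}{a^2}.
\]
By (\ref{eq:counting}) and $N=H^3/a^2$, stage $j$ stalls with probability at most $360/H^2$. A union bound over the $2H$ stages, combined with Step 2.2, gives
\begin{equation}\label{eq:exit-or-drift}
\bP(\text{an exit or a large drift occurs at time }\theta)\ge1-\frac{720}H\ge\frac12 .
\end{equation}

\medskip\noindent\textbf{Step 2.4: the cut and the long step.}
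Condition on the uncut sweep, so that only the cut is random. If an exit occurs at time $\theta$, then $X\ge1$ whenever the whole sweep is kept. The conditional expectation of $X$ is then at least $1/2$.

Suppose instead that a large drift occurs at time $\theta$, in stage $j$. This stage has length at most $ND_j$. Hence each $t\in[t_j,\theta)$ is selected by the cut with probability at least $\eta_t/(4HND_j)$. In that case the block produces the same iterates $\vx_0,\dots,\vx_t$, all in $\cC$, and then moves to $\vx_t-\frac12\sigma_iD\,\vn_t$. By the triangle inequality applied to the last two iterates, the maximum in (\ref{eq:score}) is at least $\frac14\sigma_iD\dist(\vn_t,\cV)$. The conditional expectation of $X$ is therefore at least
\[
\frac{\sigma_i}{4a_i}\cdot\frac{\Lambda(t_j,\theta)}{4HND_j}\ge\frac{\sigma_i}{1024\,Ha_iN}=\frac H{1024}\ge1 .
\]
Together with (\ref{eq:exit-or-drift}), the two cases give $\bE[X]\ge1/4$.
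\end{proof}

\subsection{Step 3: halving the distance to the minimizer}

We now prove Theorem~\ref{thm:strong}. Let $m=\lceil\kappa_0\rceil$ and $a=a_k$. The schedule has $I$ phases, with radii $r=R,R/2,\dots,2^{1-I}R$. The phase of radius $r$ consists of $H$ batches. Each batch consists of $mH^2/a^2$ rounds, and each round is an independent $(k,H)$-block multiplied by $s\coloneqq ar/\sqrt m$. By Lemma~\ref{lem:size}, the schedule has at most $T$ entries, and this phase has energy at most $r^2/H$.

It suffices to show that a phase starting within distance $r$ of $\vx^\star$ ends within distance $r/2$, except with probability $2^{-H}\le\delta/I$. Let
\[
\cS\coloneqq\{\vy:\ r/4\le\|\vy-\vx^\star\|\le2r\}.
\]
By (\ref{eq:fejer}), every iterate of the phase satisfies $\|\vx_t-\vx^\star\|^2\le r^2+r^2/H$. So an iterate outside $\cS$ lies within distance $r/4$ of $\vx^\star$. If there is such an iterate, the final squared distance is at most $r^2/16+r^2/H\le r^2/4$. It remains to bound the probability that the phase stays in $\cS$.

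Declare a round live if all iterates of the phase, up to and including its starting point $\vx$, lie in $\cS$. On $\cS$ we have $\|\nabla f\|\ge\mu r/4\ge2^{-H}Ls$, so $\cS\cap\mathbb B(\vx,s/2)$ is $s$-regular. Proposition~\ref{prop:escape} applies to this set and to the subspace $\cV$ of (\ref{eq:stiff}). Also, $\vx^\star$ is an anchor of $\cS$, because $f-f^\star$ varies on $\cS$ by a factor of at most $64\kappa<2^{3H}$.

Minimizing the right-hand side of (\ref{eq:stiff}) over $\vv\in\cV^\perp$ gives $\dist(\nabla f(\vy),\cV)^2\le2L_0(f(\vy)-f^\star)$. For $\vy\in\cS$ we have $f(\vy)-f^\star\ge\mu r^2/32$, and hence
\[
\dist(\nabla f(\vy),\cV)\le\frac{8\sqrt m}{r}\big(f(\vy)-f^\star\big)\le\frac{8\sqrt m}r\langle\nabla f(\vy),\vy-\vx^\star\rangle .
\]
A round that stays in $\cS$ therefore satisfies $\Lambda\le4\sqrt m\,\Gamma/r$. By (\ref{eq:displacement}), its score is at most
\[
\frac{12H\Gamma}{s^2}+\frac{\Lambda}{as}\le\frac{(12H+4)\Gamma}{s^2}\le\frac{13H\Gamma}{s^2}.
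\]
Within a batch, every live round except the last stays in $\cS$, and by (\ref{eq:budget}) these rounds have total dissipation at most $2r^2$. The last live round has score at most $3/a\le3r^2/s^2$. The live scores in a batch thus sum to at most $27Hr^2/s^2$.

A batch has $H^2r^2/s^2$ rounds. By (\ref{eq:counting}), conditionally on the past, they are all live with probability at most $108/H\le1/2$. The phase therefore stays in $\cS$ through all $H$ batches with probability at most $2^{-H}$. This proves Theorem~\ref{thm:strong}. \qed

\section{Analysis for convex objectives (proofs of Theorems~\ref{thm:convex} and~\ref{thm:universal})}\label{sec:convex}

Take $i=k=d$ and $\cV=\bR^d$ in Proposition~\ref{prop:escape}. The second term of the score vanishes, and we obtain the following statement.

\begin{lemma}\label{lem:full}
If \ngd starts in a $D$-regular subset of $\bR^d$ and runs a $(d,H)$-block multiplied by $D$, then it leaves that set with probability at least $1/4$.
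\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The schedule has $H$ phases, with radii $r=R,R/2,\dots,2^{1-H}R$. The phase of radius $r$ consists of $H$ independent $(d,H)$-blocks multiplied by $4r$. By Lemma~\ref{lem:size}, there are at most $T$ entries in total, and this phase has energy at most $16r^2/H^3\le r^2/4$. By (\ref{eq:fejer}), all iterates lie in $\mathbb B(\vx^\star,2R)$.

Let $\cK=\{\vy:f(\vy)\le f^\star+\varepsilon/4\}$. At every step,
\begin{equation}\label{eq:level}
\dist(\vx_{t+1},\cK)^2\le\dist(\vx_t,\cK)^2+\eta_t^2 .
\end{equation}
This is immediate if $\vx_t\in\cK$. Otherwise it follows from (\ref{eq:fejer}), applied to the projection of $\vx_t$ onto $\cK$.

Suppose that the phase of radius $r$ starts within distance $r$ of a point $\vz\in\cK$. Define
\[
\cC\coloneqq\mathbb B(\vz,2r)\cap\mathbb B(\vx^\star,2R)\cap\{\vy:f(\vy)\ge f^\star+\varepsilon/4\}.
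\]
By convexity, $\|\nabla f\|\ge\varepsilon/(8R)\ge2^{-H}L\cdot4r$ on $\cC$, so $\cC$ is $4r$-regular if it is nonempty. By (\ref{eq:fejer}), the iterates remain in $\cC$ until they first enter $\cK$. Lemma~\ref{lem:full} shows that the phase visits $\cK$ with probability at least $1-(3/4)^H$. In that case (\ref{eq:level}) shows that it ends within distance $r/2$ of $\cK$.

Hence, with probability at least $1-H(3/4)^H\ge1-2^{-H/4}\ge1-\delta$, there is a point $\vy\in\cK$ with $\|\vx_T-\vy\|\le2^{-H}R$. Smoothness and $\|\nabla f(\vy)\|^2\le2L(f(\vy)-f^\star)$ then give
\[
f(\vx_T)-f^\star\le2\big(f(\vy)-f^\star\big)+L\|\vx_T-\vy\|^2\le\frac\varepsilon2+4^{-H}LR^2\le\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For integers $k\ge1$ and $m\ge11$, let epoch $(k,m)$ consist of $m$ independent $(k,2^m)$-blocks multiplied by $2^{m-k}$. By Lemma~\ref{lem:size}, it has energy at most $m4^{-m-k}$ and at most $2^{mp(k)}$ entries. Concatenate all epochs in increasing order of $mp(k)$, breaking ties by $k$. The total energy is at most $1$. All epochs with $mp(k)\le n$ are completed within $n^22^n$ steps.

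Fix $d$, $f$ and $\vx_0$, and set $R^2=\|\vx_0-\vx^\star\|^2+1$. By (\ref{eq:fejer}), all iterates lie in $\mathbb B(\vx^\star,R)$. Consider epoch $(d,m)$, and write $H=2^m$ and $D=2^{m-d}$. For all large $m$ we have $D\ge2R$, so the set
\[
\{\vy\in\mathbb B(\vx^\star,R):\ \|\nabla f(\vy)\|\ge2^{-H}LD\}
\]
is empty or $D$-regular. By Lemma~\ref{lem:full}, this epoch contains an iterate with $\|\nabla f(\vx_t)\|\le LH2^{-H}$, except with probability $(3/4)^m$. By the Borel--Cantelli lemma, this almost surely holds for all sufficiently large $m$.

Given a large $T$, take $n=\lfloor\frac12\log_2T\rfloor$ and $m=\lfloor n/p(d)\rfloor$. Then $n^22^n\le T$, so epoch $(d,m)$ is complete by time $T$. Moreover $H\ge\frac14T^{1/(2p(d))}$. Therefore $LH2^{-H}\le\exp(-T^{1/(3p(d))})$ for all sufficiently large $T$.
\end{proof}

\section{Discussion}

We have shown that a predetermined schedule can reduce the cost of a fixed number of stiff directions from polynomial to polylogarithmic, provided that the gradient is normalized as a whole. Normalizing coordinates or singular values separately rules this out already with two variables. Several questions remain open.
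\begin{itemize}
\item \emph{The degree of the logarithm.} Our exponent $p(k)$ is exponential in $k$, because each level of nesting roughly squares $1/a_i$. We do not know whether a predetermined schedule can achieve an exponent polynomial in $k$.
\item \emph{Deterministic schedules.} The random cut is essential to our proof, and the guarantees hold for each objective fixed independently of the schedule. We do not know whether a deterministic sequence can achieve a polylogarithmic bound for all objectives at once.
\item \emph{The exact rate for \signgd and \muon.} Theorem~\ref{thm:lower} shows that a polynomial dependence on $\kappa$ is unavoidable. It does not determine whether some non-monotone schedule attains the exponent $1/2$.
\end{itemize}

\appendix

\section{Proofs of auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:size}}

The energy and length bounds are clear for order $0$. Assume them for order $i-1$. Since $\sigma_{i-1}=\sigma_i/H^2$, stage $j$ has energy at most
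\[
N_i\,4^{-j}a_{i-1}^2\sigma_{i-1}^2=4^{-j}\sigma_i^2/H .
\]
Its length is at most $2^{-j}N_i$. Its length is also at least $2^{-j}N_ia_{i-1}\sigma_{i-1}/2\ge2^{-j}H^3/2$, because $\sigma_{i-1}\ge a_{i-1}$.

The cut only removes entries. The block therefore has energy at most $4\sigma_i^2/(3H)+\sigma_i^2/4\le\sigma_i^2$, and length at most $2N_i+1\le1/a_i$. The long step makes its length at least $\sigma_i/2$.

To count entries, write $a_i=H^{-e_i}$. By (\ref{eq:parameters}), $e_0=2k+2$ and $e_i\le2e_{i-1}+2k+5$. Hence $e_i+2k+5\le2^i(4k+7)$. Let $T_i$ be the largest possible number of entries in a block of order $i$. Then $T_0=1$ and
\[
T_i\le2HN_iT_{i-1}+1\le H^{2e_{i-1}+5}\,T_{i-1}.
\]
It follows that
\[
\log_H\big(T_kH^5/a_k^2\big)\le\sum_{i=0}^k(2e_i+5)\le\sum_{i=0}^k2^{i+1}(4k+7)\le p(k),
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:anchor}}

Let $\vy_0$ minimize $f$ over $\cS$. Set $\gamma=\|\nabla f(\vy_0)\|$ and $h=2^{-H}D$, so that $Lh\le\gamma$ by regularity. Define $\vz=\vy_0-h\nabla f(\vy_0)/\gamma$. Then $\dist(\vz,\cS)\le h\le D/64$, and smoothness gives
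\[
f(\vz)\le f(\vy_0)-h\gamma+\frac{Lh^2}2\le f(\vy_0)-\frac{h\gamma}2 .
\]
For every $\vy\in\cS$, convexity now yields
\[
2^{-H-1}\gamma D\le f(\vy)-f(\vz)\le\|\nabla f(\vy)\|\,\|\vy-\vz\|\le(\gamma+LD)\cdot2D\le2^{H+2}\gamma D .
\]
The ratio of the outer bounds is $2^{2H+3}<2^{3H}$, so $\vz$ is an anchor. \qed

\section{Lower bound for \signgd and \muon (proof of Theorem~\ref{thm:lower})}\label{app:lower}

\paragraph{Step 1: a valley that widens uphill.}
Let $A=\sqrt\kappa/2\ge16/(1-\beta)^2$, and define
\[
f(w,u)=\tfrac12(w^2+u^2)+\tfrac12(Aw-u)_+^2+\tfrac12(-Aw-u)_+^2 .
\]
This function is continuously differentiable and piecewise quadratic. On each piece, its Hessian lies between $\bm I$ and $\bm I+\mathsf{diag}\{2A^2,2\}\preceq\kappa\bm I$. It is therefore $1$-strongly convex and $\kappa$-smooth, and its minimizer is the origin. Furthermore,
\begin{equation}\label{eq:partial}
\partial_uf(w,u)=u-(Aw-u)_+-(-Aw-u)_+\le\min\{u,\ 2u-A|w|\}.
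\end{equation}
Write $\vx_t=(w_t,u_t)$ and $\vb_t=(b_t^w,b_t^u)$ for the sequences in (\ref{eq:sign}).

\paragraph{Step 2: excluding ties.}
Fix the schedule and $u_0$. We use a countability argument like that of \citet[Lemma~1]{ma2026}. Fix $t$, and prescribe the sign vectors used in the first $t$ steps. Then, for $l\le t$, neither $u_l$ nor $w_l-w_0$ depends on $w_0$. By strong convexity,
\[
b_t^w=\sum_{l=0}^t\beta^{t-l}\,\partial_wf(w_l,u_l)
\]
is strictly increasing in $w_0$, so it vanishes for at most one value of $w_0$. There are countably many choices of $t$ and of the sign vectors. Outside a countable set of values of $w_0$, we thus have $b_t^w\ne0$, and hence $|w_{t+1}-w_t|=\eta_t$, for every $t$.

\paragraph{Step 3: a potential that decreases slowly.}
Define
\[
\Psi_t\coloneqq u_t+|w_t|,\qquad\rho\coloneqq1-\frac8{(1-\beta)A}\ge\frac{1+\beta}2 .
\]
We have $\Psi_0>0$, and we show by induction that $\Psi_{t+1}\ge\rho\Psi_t$. Assume this for all earlier steps, so that $0<\Psi_l\le\rho^{l-t}\Psi_t$ for $l\le t$.
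\begin{itemize}
\item If $b_t^u<0$, then $u_{t+1}=u_t+\eta_t$ and $|w_{t+1}|\ge|w_t|-\eta_t$. Hence $\Psi_{t+1}\ge\Psi_t$.
\item If $b_t^u\ge0$, then (\ref{eq:partial}) and $u_l\le\Psi_l$ give
\[
A|w_t|\le2\Psi_t+\sum_{l<t}\beta^{t-l}\Psi_l\le\frac{2\Psi_t}{1-\beta/\rho}\le\frac{4\Psi_t}{1-\beta}.
\]
We also have $u_{t+1}\ge u_t-\eta_t$, and $|w_{t+1}|\ge\eta_t-|w_t|$ by Step 2. Adding these two inequalities cancels the learning rate:
\[
\Psi_{t+1}\ge\Psi_t-2|w_t|\ge\rho\Psi_t .
\]
\end{itemize}
Since $\Psi_0\ge\|\vx_0\|$ and $\Psi_T\le\sqrt2\|\vx_T\|$, the bound for \signgd follows.

\paragraph{Step 4: transfer to \muon.}
On $m\times n$ matrices, define
\[
F(\bm X)=f(X_{11},X_{22})+\frac12\sum_{(i,j)\notin\{(1,1),(2,2)\}}X_{ij}^2 .
\]
This function is $1$-strongly convex and $\kappa$-smooth. If $\bm X$ is supported on the entries $(1,1)$ and $(2,2)$, then so is $\nabla F(\bm X)$. On such matrices, the \muon map $\Phi$ equals the entrywise sign. By induction, the \muon iterates and momenta keep this support, and their two diagonal entries follow the \signgd recursion analyzed above. This completes the proof. \qed

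\end{document}
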